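\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert_1}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\soft}{\mathsf{soft}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cJ}{\mathcal{J}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cV}{\mathcal{V}}\newcommand{\cX}{\mathcal{X}}

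\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Halving the Error Bound of Resilient Estimation\\ with a Measurement Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately the corruption of a linear measurement vector can be reconstructed when $k$ channels are under attack, the others are noisy, and the true measurement lies in a prior set of $\ell_1$ radius $\delta$. Under the subspace property with constant $\gamma<1$, Anubi, Konstantinou and Roberts bounded the $\ell_1$ error by $2\min\{\delta,C\sigma\}$. Here $C=(1+\gamma)/(1-\gamma)$, and $\sigma$ is the best $k$-term approximation error of the corruption. The constant $2C$ is also the standard one in compressive sensing.

It is shown that the leading factor $2$ can be removed by letting the estimate leave the feasible set. Under the same hypotheses, an explicit decoder achieves a constant below $C+\min\{1,3\gamma\}$, while no decoder achieves a constant below $C+\gamma/5$. If a bound $\sigma\le\eta$ is known and $\gamma\ge2/3$, the optimal worst-case error is exactly $\min\{\delta,C\eta\}$, which halves both the slope and the saturation level of the earlier bound. These two decoders are combinatorial. A third one, which only thresholds the solution of the original convex program, achieves the constant $\max\{2,2C-1\}$.
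\end{abstract}

\begin{IEEEkeywords}
Resilient estimation, Compressive sensing, Nullspace property, Instance optimality.
\end{IEEEkeywords}

\section{Notation}\label{s:notation}

Bold letters are vectors in $\mathbb{R}^m$, with entries written $x_i$, and calligraphic letters are sets. For an index set $\cT$, the restriction of $\bx$ to $\cT$ is $\bx_\cT$, the complement is $\cT^c$, and the indicator vector is $\one_\cT$. We write $a_+=\max\{a,0\}$. For $\lambda\ge0$, the saturation and soft-threshold functions are
\begin{align*}
\sat_\lambda(x)\triangleq\max\{-\lambda,\min\{x,\lambda\}\},\qquad \soft_\lambda(x)\triangleq x-\sat_\lambda(x),
\end{align*}
and they act on vectors entry by entry.

An integer $1\le k<m$ is fixed. A \emph{leading set} of $\bx$ consists of exactly $k$ indices at which $\abs{x_i}$ is largest, with ties broken arbitrarily. The vector $\bx[k]$ agrees with $\bx$ on a leading set and is zero elsewhere. Three quantities are used repeatedly:
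\begin{align*}
\sigma_k(\bx)\triangleq\norm{\bx-\bx[k]},\qquad
M(\bx)\triangleq\norm{\bx[k]},\qquad
t(\bx)\triangleq k\cdot\left(\text{the $k$th largest of the }\abs{x_i}\right).
\end{align*}
They satisfy $t(\bx)\le M(\bx)$ and $\sum_i(\abs{x_i}-t(\bx)/k)_+=M(\bx)-t(\bx)$. Hence, for every index set $\cU$,
\begin{align}\label{eqn:level}
\norm{\bx_\cU}+\sum_{i\notin\cU}\left(\abs{x_i}-\frac{t(\bx)}{k}\right)_+\le M(\bx)+\left(\frac{\abs{\cU}}{k}-1\right)t(\bx).
\end{align}
Finally, for $0<\gamma<1$ we set
\begin{align*}
q\triangleq\frac{\gamma}{1-\gamma},\qquad
\theta\triangleq\frac{\gamma}{1+\gamma},\qquad
C\triangleq\frac{1+\gamma}{1-\gamma},\qquad
\Gamma\triangleq\max\{2q,3\gamma\},
\end{align*}
so that $C=1+2q$, $\theta C=q$, $1/\gamma=1+1/q$ and $1/\theta=2+1/q$.

\section{Introduction}

A cyber-physical system such as a power grid is operated from measurements that travel over a communication network. An attacker who controls some of the channels can inject false data that pass the usual residual tests \cite{liu}. Because few channels are compromised at once, the corruption is close to a sparse vector, and it can be estimated by the methods of compressive sensing \cite{candes,fawzi}. Noise on the remaining channels prevents exact recovery. The quality of a resilient estimator is therefore measured by how much it amplifies that noise.

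For $\ell_1$ minimization under the nullspace property (NSP) with constant $\gamma$, the amplification is at most $2C$ \cite[Theorem 4.12]{foucart}. The sharpness of such bounds is examined in \cite{davies}, and related bounds for robust regression appear in \cite{flores,bako}. Anubi, Konstantinou and Roberts \cite{anubi} added a bounded prior set for the true measurement and showed that the bound then saturates at $2\delta$. Other work uses prior information on the state \cite{shinohara} or on the attack support \cite{zheng}, or computes risk bounds numerically for a given convex prior \cite{juditsky}. The theory of ideal decoders \cite{cohen,bourrier} drops all computational restrictions, but it locates the best constant only between $C$ and $2C$. Constants close to $1$ are known for specially designed measurement matrices \cite{indyk}. We know of no earlier guarantee below $2C$ that assumes only the NSP of order $k$.

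In this paper, the gap between $C$ and $2C$ is closed up to an additive term smaller than $1$, and the answer lies at the lower end. Under the hypotheses of \cite{anubi}, the best constant lies between $C+\gamma/5$ and $C+\min\{1,3\gamma\}$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). When a noise level $\eta$ is known and $\gamma\ge2/3$, the optimal error is exactly $\sat_\delta(C\eta)$, compared with $2\sat_\delta(C\eta)$ from \cite{anubi} (Theorem~\ref{thm:exact}). A smaller gain is available at the cost of the original convex program (Theorem~\ref{thm:convex}).

Several ingredients come from earlier work. Minimizing $\sigma_k$ over the feasible set, and the two-point lower bound, are due to Cohen, Dahmen and DeVore \cite{cohen}. Soft thresholding is classical \cite{donoho}, and thresholding an $\ell_1$ minimizer has been used for support recovery \cite{saligrama}. The idea that an estimator can gain a constant factor by leaving the model class is taken from Bousquet, Kane and Moran \cite{bousquet}, who proved this for density estimation by a different argument. The step that is specific to the present problem is geometric. Two feasible vectors can be nearly as far apart as the NSP allows only if their leading sets are nearly disjoint, and then shrinking one of them toward zero brings it closer to the other.

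Section~\ref{s:background} states the model and the known bounds. Section~\ref{s:main} gives the decoders and their guarantees, and Section~\ref{s:lower} gives the lower bounds. A small example is worked out in Section~\ref{s:example}, and Section~\ref{s:conclusion} lists what remains open.

\section{Background}\label{s:background}

The measurement model is
\begin{align}\label{eqn:model}
\by=H\bx+\be,\qquad H\bx\in\cX,
\end{align}
where $H\in\mathbb{R}^{m\times n}$, the vector $\be$ contains both the attack and the noise, and $\cX$ is the prior set. Let $\cV$ be the range of $H$. The corruptions that are consistent with $\by$ form the \emph{feasible set}
\begin{align*}
\cF\triangleq\left\{\be\in\mathbb{R}^m:\by-\be\in\cV\cap\cX\right\}.
\end{align*}

\begin{definition}[Subspace property \cite{anubi}]
A subspace $\cV$ has the subspace property with parameters $(k,\gamma)$ if $\norm{\bv_\cT}\le\gamma\norm{\bv_{\cT^c}}$ whenever $\bv\in\cV$ and $\abs{\cT}\le k$. Equivalently, every $\bv\in\cV$ satisfies
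\begin{align}\label{eqn:nsp}
M(\bv)\le\gamma\left(\norm{\bv}-M(\bv)\right),\qquad\text{that is,}\qquad M(\bv)\le\theta\norm{\bv}.
\end{align}
\end{definition}

This is the NSP of any matrix whose nullspace is $\cV$. As in \cite{anubi}, it is assumed throughout that $\cV$ has this property with $0<\gamma<1$, that $\norm{\bv}\le\delta$ for all $\bv\in\cX$, and that $\cF$ is nonempty. We take $\cX$ closed, so that $\cF$ is compact. This loses nothing, since passing to the closure only enlarges $\cF$. Convexity of $\cX$ matters only for computation. A \emph{decoder} is any rule that produces a vector of $\mathbb{R}^m$ from $\by$, $\cV$, $\cX$ and the parameters $k,\gamma,\delta$.

\subsection{Results for $\ell_1$ minimization}
The estimator of \cite{anubi} solves
\begin{align}\label{eqn:l1}
\text{Minimize: }\norm{\be}\qquad\text{Subject to: }\be\in\cF.
\end{align}

\begin{theorem}[\cite{anubi}]\label{thm:old}
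Any solution $\hat\be$ of \eqref{eqn:l1} satisfies, for every $\be\in\cF$,
\begin{align}\label{eqn:old}
\norm{\hat\be-\be}\le2\,\sat_\delta\left(C\sigma_k(\be)\right).
\end{align}
\end{theorem}

\subsection{Results for ideal decoders}
The next result concerns the problem without a prior set.

\begin{theorem}[\cite{cohen}, see also \cite{bourrier}]\label{thm:cdd}
If $\norm{\bv}\le D\sigma_{2k}(\bv)$ for all $\bv\in\cV$, then a minimizer $\hat\be$ of $\sigma_k$ over $\by+\cV$ satisfies $\norm{\hat\be-\be}\le2D\sigma_k(\be)$ for all $\be\in\by+\cV$. Conversely, if some decoder has error at most $D\sigma_k(\be)$ for all $\by$ and all $\be\in\by+\cV$, then $\norm{\bv}\le D\sigma_{2k}(\bv)$ on $\cV$.
\end{theorem}

\begin{remark}
The subspace property gives $D=C$, so Theorem~\ref{thm:cdd} also yields the constant $2C$. Both theorems bound the distance between two feasible vectors. One cannot halve such a bound simply by passing to a center, because a subset of $\ell_1$ can have radius arbitrarily close to its diameter (see, e.g., \cite[Proposition 7.1]{li}).
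\end{remark}

\section{Resilient Estimation with Shrinkage}\label{s:main}

The first lemma shows how an overlap of leading sets forces two feasible vectors together.

\begin{lemma}\label{lem:overlap}
Let $\be,\bff\in\cF$ have leading sets $\cT$ and $\cS$ respectively. Put $\bh=\be-\bff$, $s=\sigma_k(\be)+\sigma_k(\bff)$ and $\omega=\abs{\cS\cap\cT}/k$. Then
\begin{align}\label{eqn:overlap}
\frac{M(\bh)}{\gamma}+\norm{\bff_{\cT\setminus\cS}}+\norm{\be_{\cS\setminus\cT}}\le(1-\omega)\,t(\bh)+s.
\end{align}
Moreover, $t(\bh)\le M(\bh)\le qs$ and $\norm{\bh}\le Cs$.
\end{lemma}
\begin{proof}
The set $\cU=\cS\cup\cT$ has $(2-\omega)k$ elements. By \eqref{eqn:level} on $\cU$ and the triangle inequality on $\cU^c$,
\begin{align*}
\norm{\bh}-M(\bh)&\le(1-\omega)t(\bh)+\norm{\be_{\cU^c}}+\norm{\bff_{\cU^c}}\\
&=(1-\omega)t(\bh)+s-\norm{\be_{\cS\setminus\cT}}-\norm{\bff_{\cT\setminus\cS}}.
\end{align*}
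Since $\bh\in\cV$, the left side is at least $M(\bh)/\gamma$, which proves \eqref{eqn:overlap}. The right side is at most $M(\bh)+s$. Thus $M(\bh)\le qs$ and $\norm{\bh}\le2M(\bh)+s\le Cs$.
\end{proof}

The second lemma collects the scalar facts needed about soft thresholding.

\begin{lemma}\label{lem:scalar}
Let $e,f\in\mathbb{R}$, $h=e-f$, $\lambda\ge0$ and $z=\soft_\lambda(f)$. Then
\begin{align}
\abs{e-z}&\le\abs{h}+\min\{\abs{f},\lambda\},\label{eqn:s1}\\
\abs{e-z}&\le\abs{e}+\left(\min\{\abs{f},\abs{h}\}-\lambda\right)_+,\label{eqn:s2}\\
\abs{e-z}&\le\abs{e}-\abs{f}+\lambda+2\left(\abs{h}-\lambda\right)_+.\label{eqn:s3}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{eqn:s1} holds because $\abs{f-z}=\min\{\abs f,\lambda\}$. If $\abs{f}\le\lambda$, then $z=0$ and the other two are immediate. Otherwise assume, by symmetry, that $z=f-\lambda>0$. Then $\abs{e-z}=\abs{e}-z+2r$ with $r=(z-e_+)_+$. We have $r\le z$ and $r\le(z-e)_+\le(\abs{h}-\lambda)_+$. The second bound gives \eqref{eqn:s3}. The first gives $\abs{e-z}\le\abs{e}+r$, and both together give \eqref{eqn:s2}.
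\end{proof}

Now take a feasible vector, keep its $k$ largest entries and shrink them. The next lemma bounds the resulting error by the larger of two terms. One increases with the amount of shrinkage and the other decreases.

\begin{lemma}\label{lem:shrink}
Let $\be,\bff\in\cF$, $s=\sigma_k(\be)+\sigma_k(\bff)$, $\tau\ge0$ and $\bz=\soft_{\tau/k}(\bff[k])$. Then
\begin{align*}
\norm{\bz-\be}\le\sigma_k(\be)+\max\left\{2\theta s+\tau,\ \Gamma s-\tau\right\}.
\end{align*}
\end{lemma}
\begin{proof}
Use the notation of Lemma~\ref{lem:overlap}, with $\cS$ the leading set that defines $\bff[k]$. Abbreviate $M=M(\bh)$ and $t=t(\bh)$, and put
\begin{align*}
E=\norm{\bz-\be}-\sigma_k(\be),\quad \nu=\norm{\bff_{\cT\setminus\cS}},\quad
R=\sum_{i\in\cS\setminus\cT}\left(\abs{h_i}-\frac{\tau}{k}\right)_+,\quad w=(t-\tau)_+.
\end{align*}
On $\cS\cap\cT$ we have $\abs{e_i-z_i}\le\abs{h_i}+\tau/k$ by \eqref{eqn:s1}. Outside $\cS$ we have $\abs{e_i-z_i}=\abs{e_i}$, which on $\cT\setminus\cS$ is at most $\abs{h_i}+\abs{f_i}$. On $\cS\setminus\cT$ we may use either \eqref{eqn:s2} or \eqref{eqn:s3}. Summing over all indices gives, respectively,
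\begin{align}
E&\le\norm{\bh_\cT}+\omega\tau+\nu+R,\label{eqn:A}\\
E&\le\norm{\bh_\cT}+\tau+\nu-\norm{\bff_{\cS\setminus\cT}}+2R\le\norm{\bh_\cT}+\tau+2R.\label{eqn:B}
\end{align}
The last step holds because $\cS$ is a leading set of $\bff$ and $\abs{\cS\setminus\cT}=\abs{\cT\setminus\cS}$.

The sum $R$ has at most $k$ terms, and each is at most $(\abs{h_i}-t/k)_++w/k$. Applying \eqref{eqn:level} with $\cU=\varnothing$ and with $\cU=\cT$ therefore gives
\begin{align*}
R\le M-t+w,\qquad\norm{\bh_\cT}+R\le M+w.
\end{align*}
Also, $\nu\le(1-\omega)t+s-M/\gamma$ by Lemma~\ref{lem:overlap}, and $\omega\tau+(1-\omega)t\le\tau+w$. Substituting into \eqref{eqn:A} and \eqref{eqn:B} yields
\begin{align}\label{eqn:AB}
E\le\tau+2w+\min\left\{s-\frac{M}{q},\ 2M-t\right\}.
\end{align}

Suppose $t\le\tau$, so that $w=0$. If $M\le\theta s$, the second entry of the minimum is at most $2\theta s$. If $M>\theta s$, the first entry is at most $s-\theta s/q=2\theta s$. Hence $E\le2\theta s+\tau$.

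Suppose $t>\tau$, so that $\tau+2w=2t-\tau$. Since $t\le M$,
\begin{align*}
E+\tau\le\min\left\{s+\left(2-\frac1q\right)M,\ 3M\right\}.
\end{align*}
If $M\le\gamma s$, the second entry is at most $3\gamma s$. Otherwise $M\in[\gamma s,qs]$ by Lemma~\ref{lem:overlap}. The first entry is affine in $M$ and equals $3\gamma s$ and $2qs$ at the two ends of this interval. Hence $E\le\Gamma s-\tau$.
\end{proof}

Balancing the two terms gives the first main result.

\begin{theorem}\label{thm:main}
Let $\bff$ minimize $\sigma_k$ over $\cF$, and let
\begin{align*}
\bz=\soft_\lambda(\bff[k]),\qquad\lambda=\frac{\Gamma-2\theta}{k}\,\sigma_k(\bff).
\end{align*}
Then, for every $\be\in\cF$,
\begin{align}\label{eqn:main}
\norm{\bz-\be}\le\Lambda\,\sigma_k(\be),\qquad
\Lambda\triangleq\max\left\{\frac{1+\gamma}{1-\gamma},\,1+3\gamma\right\}+\frac{2\gamma}{1+\gamma}<C+\min\{1,3\gamma\}.
\end{align}
Furthermore, define the guarded estimate by $\hat\be=\bz$ if $\norm{\by-\bz}\le\delta$, and by $\hat\be=\bff$ otherwise. It satisfies \eqref{eqn:old} for every $\be\in\cF$. It satisfies $\norm{\hat\be-\be}\le\Lambda\sigma_k(\be)$ for every $\be\in\cF$ with
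\begin{align}\label{eqn:margin}
\norm{\by-\be}+\Lambda\sigma_k(\be)\le\delta.
\end{align}
\end{theorem}

\begin{remark}
Since $C+1=2/(1-\gamma)$, the constant $2(1+\gamma)/(1-\gamma)$ of Theorem~\ref{thm:old} is replaced by one below $2/(1-\gamma)$. The ratio $\Lambda/(2C)$ tends to $1/2$ both as $\gamma\to0$ and as $\gamma\to1$. The decoder does not need to know the noise level.
\end{remark}

\begin{remark}
The guarded estimate keeps the whole of the guarantee \eqref{eqn:old}. It has the new constant unless the true measurement $\by-\be$ lies within $\Lambda\sigma_k(\be)$ of the boundary of the ball of radius $\delta$. Theorem~\ref{thm:lower}(c) shows that some exception of this kind is unavoidable if the level $2\delta$ is to be kept. The unguarded estimate has the new constant without exception, and its error never exceeds $2\delta+\Lambda\sigma_k(\bff)$, by \eqref{eqn:main} applied to $\bff$ and the triangle inequality.
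\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:shrink} with $\tau=(\Gamma-2\theta)\sigma_k(\bff)\ge0$. The two entries of the maximum become
\begin{align*}
2\theta\sigma_k(\be)+\Gamma\sigma_k(\bff)\qquad\text{and}\qquad\Gamma\sigma_k(\be)+2\theta\sigma_k(\bff).
\end{align*}
Since $\sigma_k(\bff)\le\sigma_k(\be)$, the error is at most $(1+\Gamma+2\theta)\sigma_k(\be)=\Lambda\sigma_k(\be)$.

Next, $2q+\theta=\gamma(3+\gamma)/(1-\gamma^2)\ge3\gamma$, so $\Lambda\le C+3\theta<C+3\gamma$. For $\gamma\le1/3$ this also gives $\Lambda<C+1$. For $\gamma\ge1/3$ we have $\Gamma=2q$, so $\Lambda=C+2\theta<C+1$.

For the guarded estimate, $\norm{\by-\hat\be}\le\delta$ in both cases, so its error is at most $2\delta$. Its error is also at most $2C\sigma_k(\be)$. This follows from $\Lambda<2C$ when $\hat\be=\bz$, and from Lemma~\ref{lem:overlap} when $\hat\be=\bff$. Thus \eqref{eqn:old} holds. Finally, \eqref{eqn:main} and \eqref{eqn:margin} imply $\norm{\by-\bz}\le\delta$, and then $\hat\be=\bz$.
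\end{proof}

A bound on the noise is often available from sensor specifications. In that case the saturation level can be halved as well, and for $\gamma\ge2/3$ the additive term in $\Lambda$ disappears. The decoder for this range starts from two feasible vectors and keeps only what their leading parts have in common.

\begin{theorem}\label{thm:exact}
Let $\eta\ge0$ be given, and suppose that $\cG\triangleq\{\be\in\cF:\sigma_k(\be)\le\eta\}$ is nonempty. If $\gamma\ge2/3$, there is an estimate $\hat\be$ such that
\begin{align}\label{eqn:exact}
\norm{\hat\be-\be}\le\sat_\delta\left(\frac{1+\gamma}{1-\gamma}\,\eta\right)\qquad\text{for every }\be\in\cG.
\end{align}
It is constructed as follows. If $\delta\le C\eta$, take $\hat\be=\by$. Otherwise choose $\bff,\bg\in\cG$ maximizing $t(\bg-\bff)$, let $\cJ$ be the intersection of their leading sets, and set
\begin{align*}
\hat e_i=\operatorname{median}\{0,f_i,g_i\}\quad(i\in\cJ),\qquad\hat e_i=0\quad(i\notin\cJ).
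\end{align*}
For every $0<\gamma<1$, there is an estimate whose error on $\cG$ is at most $\sat_\delta(\Lambda\eta)$.
\end{theorem}

\begin{remark}
The bound \eqref{eqn:exact} is exactly half of the worst-case bound that Theorem~\ref{thm:old} gives on $\cG$. By Theorem~\ref{thm:lower}(a), it is optimal for all $k$, $\delta$, $\eta$ and $\gamma\ge2/3$.
\end{remark}

\begin{remark}
Suppose that $\be$ in \eqref{eqn:model} is a $k$-sparse attack plus noise of Euclidean norm at most $\rho$. Then one may take $\eta=\sqrt{m-k}\,\rho$. If $H$ has full column rank, the state estimate $\hat\bx=H^\dagger(\by-\hat\be)$ satisfies $\hat\bx-\bx=H^\dagger(\be-\hat\be)$. Its Euclidean error is therefore at most the bound of Theorem~\ref{thm:exact} divided by the smallest singular value of $H$. No optimality is claimed in that norm.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The estimate $\by$ has error at most $\delta$ on $\cF$. Using it when $\delta\le\Lambda\eta$, and using $\bz$ from Theorem~\ref{thm:main} otherwise, proves the last assertion. It remains to show that the median estimate has error at most $C\eta$ when $\gamma\ge2/3$, that is, when $q\ge2$.

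The maximizing pair exists because $\cG$ is compact and $t(\cdot)$ is continuous. Let $\cS$ and $\cS'$ be the leading sets of $\bff$ and $\bg$, and put
\begin{align*}
\bd=\bg-\bff,\qquad t^*=t(\bd),\qquad M^*=M(\bd),\qquad j=\abs{\cJ}/k.
\end{align*}
Let $\be\in\cG$ have leading set $\cT$. The sets $\cT\cap(\cS\setminus\cJ)$ and $\cT\cap(\cS'\setminus\cJ)$ are disjoint, and $\hat\be$ is symmetric in $\bff$ and $\bg$. We may therefore assume that
\begin{align*}
\cA\triangleq\cT\cap(\cS\setminus\cJ)\qquad\text{satisfies}\qquad a\triangleq\abs{\cA}/k\le\tfrac12.
\end{align*}
Put $\bh=\be-\bff$, $M=M(\bh)$, $t=t(\bh)$ and $\nu=\norm{\bff_{\cT\setminus\cS}}$. The choice of the pair gives $t\le t^*$.

For $i\in\cJ$, the median $\hat e_i$ lies between $f_i$ and $g_i$, and also between $0$ and $f_i$. Consequently,
\begin{align*}
\abs{e_i-\hat e_i}\le
\begin{cases}
\abs{h_i}+\abs{d_i},&i\in\cJ\cap\cT,\\
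\abs{h_i}+\abs{e_i},&i\in\cJ\setminus\cT,\\
\abs{h_i}+\abs{d_i}+\abs{g_i},&i\in\cA,\\
\abs{h_i}+\abs{f_i},&i\in\cT\setminus\cS,\\
\abs{e_i},&i\notin\cT\cup\cJ.
\end{cases}
\end{align*}
These five sets partition the indices, so
\begin{align*}
\norm{\hat\be-\be}\le\eta+\norm{\bh_{\cT\cup\cJ}}+\nu+\norm{\bd_{\cA\cup(\cJ\cap\cT)}}+\norm{\bg_\cA}.
\end{align*}
By \eqref{eqn:level} and $t\le t^*$,
\begin{align*}
\norm{\bh_{\cT\cup\cJ}}\le M+\frac{\abs{\cJ\setminus\cT}}{k}t^*,\qquad
\norm{\bd_{\cA\cup(\cJ\cap\cT)}}\le M^*+\left(a+\frac{\abs{\cJ\cap\cT}}{k}-1\right)t^*.
\end{align*}
Thus
\begin{align}\label{eqn:split}
\norm{\hat\be-\be}\le\eta+\left(M+\nu+at^*\right)+\left(M^*-(1-j)t^*+\norm{\bg_\cA}\right).
\end{align}

Apply Lemma~\ref{lem:overlap} to $\be$ and $\bff$, whose overlap satisfies $\omega\ge a$. Since $t\le M$ and $1-a-1/q\ge0$,
\begin{align}\label{eqn:first}
M+\nu\le2\eta+(1-a)t-\frac Mq\le2\eta+\left(1-a-\frac1q\right)t\le2\eta+\left(1-a-\frac1q\right)t^*.
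\end{align}
Next apply it to $\bg$ and $\bff$, whose overlap is $j$. Since $\cA\subseteq\cS\setminus\cS'$ and $t^*\le M^*$,
\begin{align}\label{eqn:second}
M^*-(1-j)t^*+\norm{\bg_\cA}\le2\eta-\frac{M^*}{q}\le2\eta-\frac{t^*}{q}.
\end{align}
The same lemma gives $t^*\le2q\eta$. Substituting \eqref{eqn:first} and \eqref{eqn:second} into \eqref{eqn:split}, and using $q\ge2$ once more,
\begin{align*}
\norm{\hat\be-\be}\le5\eta+\left(1-\frac2q\right)t^*\le5\eta+(2q-4)\eta=C\eta.
\end{align*}
\end{proof}

For convex $\cX$, the vectors $\bff$ and $\bg$ in these two theorems can be found by enumerating index sets and signs and solving a convex program for each choice. The number of programs grows exponentially with $k$. The next decoder needs only the single program \eqref{eqn:l1}.

\begin{theorem}\label{thm:convex}
Suppose $\gamma\ge1/5$. Let $\bff$ be any solution of \eqref{eqn:l1}, and let $\bz=\soft_\lambda(\bff)$ with $\lambda=2\theta\sigma_k(\bff)/k$. Then, for every $\be\in\cF$,
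\begin{align*}
\norm{\bz-\be}\le\frac{1+3\gamma}{1-\gamma}\,\sigma_k(\be)=(2C-1)\,\sigma_k(\be).
\end{align*}
\end{theorem}

\begin{remark}
If $\gamma<1/5$, the subspace property also holds with constant $1/5$, and the theorem applied with that value gives the constant $2$. So $\max\{2,2C-1\}<2C$ is achieved for every $\gamma$. The guard of Theorem~\ref{thm:main} can be added in the same way, with Theorem~\ref{thm:old} covering the case $\hat\be=\bff$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\cT$ be a leading set of $\be$. Put $\sigma=\sigma_k(\be)$, $\bh=\be-\bff$, $M=M(\bh)$, $t=t(\bh)$ and $\tau=k\lambda$. From $\norm{\bff}\le\norm{\be}$ and the subspace property,
\begin{align*}
\norm{\bff_{\cT^c}}\le\sigma+\norm{\bh_\cT}\le\sigma+\gamma\left(\sigma+\norm{\bff_{\cT^c}}\right).
\end{align*}
Hence $\sigma_k(\bff)\le\norm{\bff_{\cT^c}}\le C\sigma$ and $\tau\le2q\sigma$. Define
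\begin{align*}
A=\sum_{i\notin\cT}\min\{\abs{f_i},t/k\}\le C\sigma,\qquad
B=\sum_{i\in\cT}\min\{\abs{f_i},\lambda\}\le\tau.
\end{align*}
We have $\norm{\bh}-M=\sum_i\min\{\abs{h_i},t/k\}-t\le\sigma+A$. So \eqref{eqn:nsp} gives
\begin{align}\label{eqn:MA}
M\le\gamma(\sigma+A)\le2q\sigma.
\end{align}
Using \eqref{eqn:s1} on $\cT$ and \eqref{eqn:s2} on $\cT^c$,
\begin{align}\label{eqn:conv}
E\triangleq\norm{\bz-\be}-\sigma\le\norm{\bh_\cT}+B+\sum_{i\notin\cT}\left(\min\{\abs{f_i},\abs{h_i}\}-\lambda\right)_+.
\end{align}
Since $2C-1=1+4q$, it suffices to prove $E\le4q\sigma$. If $\tau\ge t$, then \eqref{eqn:conv} and \eqref{eqn:level} give $E\le M+\tau\le4q\sigma$.

Otherwise put $x=\tau/t\in[0,1)$. For all $u\ge0$,
\begin{align*}
(u-\lambda)_+\le(1-x)\min\{u,t/k\}+(u-t/k)_+.
\end{align*}
Then \eqref{eqn:conv} and \eqref{eqn:level} give $E\le M+B+(1-x)A$. On the other hand,
\begin{align*}
\frac{xt}{2\theta}=\sigma_k(\bff)\ge\sum_i\min\{\abs{f_i},t/k\}-t\ge A+B-t,
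\end{align*}
so $A+B\le(1+x/(2\theta))M$. Combining this with \eqref{eqn:MA},
\begin{align*}
E\le\left(2+\frac{x}{2\theta}\right)M-xA\le\left(2\gamma+\frac{x(1+\gamma)}{2}\right)(\sigma+A)-xA.
\end{align*}
The coefficient of $A$ on the right is $2\gamma-x(1-\gamma)/2$, which is nonnegative for $\gamma\ge1/5$. We may therefore replace $A$ by $C\sigma$, and the right side becomes $4q\sigma$.
\end{proof}

\section{Limits of Resilient Estimation}\label{s:lower}

In this section, an \emph{instance} consists of a dimension $m$, a subspace $\cV$ with the $(k,\gamma)$ subspace property, and a measurement $\by$. The prior set is always the ball $\cX=\{\bv:\norm{\bv}\le\delta\}$.

\begin{theorem}\label{thm:lower}
Let $0<\gamma<1$ and $\delta>0$.
\begin{enumerate}
\item[(a)] For every $k$ and $\eta>0$, there is an instance in which every $\bz\in\mathbb{R}^m$ has $\norm{\bz-\be}\ge\sat_\delta(C\eta)$ for some $\be\in\cF$ with $\sigma_k(\be)\le\eta$.
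\item[(b)] For every $k$ divisible by $\lceil4/(1-\gamma)\rceil$, there is an instance in which every $\bz\in\mathbb{R}^m$ has $\norm{\bz-\be}\ge(C+\gamma/5)\sigma_k(\be)>0$ for some $\be\in\cF$.
\item[(c)] For every $k$ and every integer $N\ge2$, there is an instance in which every $\bz$ that is within $\ell_1$ distance $2\delta$ of all feasible vectors has $\norm{\bz-\be}\ge2(1-1/N)C\sigma_k(\be)>0$ for some $\be\in\cF$.
\item[(d)] If $k/(2q)$ is an integer, there is a vector $\bff$ with the following property. For every $\bz$, there is an instance in which $\bff$ solves \eqref{eqn:l1} and $\norm{\bz-\be}\ge(2C-1)\sigma_k(\be)>0$ for some $\be\in\cF$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part (b) and Theorem~\ref{thm:main}, the best constant valid for all $k$ and all instances is $C+\Theta(\gamma)$. In particular, the constant $C$ of Theorem~\ref{thm:exact} cannot be reached without knowing the noise level. Part (c) applies to every decoder that returns a feasible vector, so no change of objective or tie-breaking rule in \eqref{eqn:l1} can lower $2C$. Part (d) shows that, for the stated parameters, Theorem~\ref{thm:convex} is optimal among rules that see only $k,\gamma,\delta$ and a solution of \eqref{eqn:l1}.
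\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two observations. First, let $\bu$ have $k$ entries equal to $1$ and further entries in $[0,1]$ that sum to $k/(2q)$. Then $\norm{\bu}=k/(2\theta)=C\sigma_k(\bu)$. Let $\bu_1,\bu_2,\ldots$ be copies of $\bu$ with disjoint supports, all rescaled to have norm $r$. Then $\sigma_k(\bu_a)=r/C$. For $\bv=\sum_ac_a\bu_a$ we have $M(\bv)=2\theta r\max_a\abs{c_a}$ and $\norm{\bv}=r\sum_a\abs{c_a}$. So $\bv$ satisfies \eqref{eqn:nsp} whenever
\begin{align}\label{eqn:polygon}
\abs{c_a}\le\sum_{b\ne a}\abs{c_b}\qquad\text{for all }a.
\end{align}

Second, let vectors $\be_a$ carry weights $\mu_a\ge0$. Suppose that, in every coordinate, the positive entries and the negative entries each carry at most half of the total weight. Then $0$ is a weighted median in every coordinate, so
\begin{align}\label{eqn:median}
\sum_a\mu_a\norm{\bz-\be_a}\ge\sum_a\mu_a\norm{\be_a}\qquad\text{for all }\bz.
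\end{align}

\emph{(a)} This is the two-point argument of \cite{cohen}. Take $r=\sat_\delta(C\eta)$, $\cV=\operatorname{span}\{\bu_1-\bu_2\}$ and $\by=(\bu_1+\bu_2)/2$. Condition \eqref{eqn:polygon} holds on $\cV$. Both $\bu_1$ and $\bu_2$ are feasible, and both have $\sigma_k\le\eta$. They are at distance $2r$, so one of them is at distance at least $r$ from $\bz$.

\emph{(b)} Put $N=\lceil4/(1-\gamma)\rceil$ and $b=k/N$. Take disjoint index sets $\cB_0,\ldots,\cB_N$ of size $b$, with union $\cP$, and a further disjoint set $\cQ$ of size $k$. Define
\begin{align*}
\bp_a=\one_{\cP\setminus\cB_a},\quad s_a=\frac b\gamma\quad(0\le a\le N),\qquad
\bp_*=\one_\cQ,\quad s_*=\frac kq-\frac b\gamma.
\end{align*}
Each of these vectors has exactly $k$ ones, and $s_*>0$ because $N(1-\gamma)>1$. Fix $\xi>0$. For $a\in\{0,\ldots,N,*\}$, form $\be_a$ by adding to $\bp_a$ a tail of total mass $(1+\xi)s_a$, spread evenly over $L$ new coordinates used by no other vector. For large $L$, $\sigma_k(\be_a)=(1+\xi)s_a$. Let $\cV=\{\sum_ac_a\be_a:\sum_ac_a=0\}$.

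To verify the subspace property, fix $\cT$ with $\abs{\cT}\le k$ and put $\Phi(\bv)=\norm{\bv_\cT}-\gamma\norm{\bv_{\cT^c}}$. This function is $1$-Lipschitz in $\ell_1$ and additive over disjoint supports. Take coefficients with sum zero. After a change of sign, $c_*=-\alpha\le0$ and $\sum_{a=0}^Nc_a=\alpha$. For $0\le a\le N$, choose $c'_a\in[0,(c_a)_+]$ with $\sum_ac'_a=\alpha$, and put $c''_a=c_a-c'_a$. Then $\sum_ac''_a=0$ and $\beta\triangleq\sum_a\abs{c''_a}=\sum_{a=0}^N\abs{c_a}-\alpha$. On $\cP\cup\cQ$, the combination equals $\bv'+\bv''$, where
\begin{align*}
\bv'=\sum_{a=0}^Nc'_a\bp_a-\alpha\bp_*,\qquad\bv''=-\sum_{a=0}^Nc''_a\one_{\cB_a}.
\end{align*}
The entries of $\bv'$ are at most $\alpha$ in magnitude, $\norm{\bv'}=2k\alpha$, and $\norm{\bv''}=b\beta$. Hence
\begin{align*}
\Phi(\bv'+\bv'')\le(1-\gamma)k\alpha+b\beta=\gamma W,\qquad
W\triangleq\frac{k\alpha}{q}+\frac{b\beta}{\gamma}=\abs{c_*}s_*+\sum_{a=0}^N\abs{c_a}s_a.
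\end{align*}
The tail of the combination has norm $(1+\xi)W$, and $\cT$ captures at most a fraction $k/L$ of it. Its contribution to $\Phi$ is at most $(1+\xi)W\left((1+\gamma)k/L-\gamma\right)$. This is at most $-\gamma W$ once $L$ is large in terms of $k$, $\gamma$ and $\xi$. Thus $\Phi\le0$ on $\cV$.

Take $\by=\be_*$. After a common rescaling, which does not affect the ratios below, every $\be_a$ is feasible. Give weight $\mu_a=1$ to each of $\be_0,\ldots,\be_N$ and weight $\mu_*=N-1$ to $\be_*$. The total weight is $2N$, and the nonzero entries in any coordinate have weight at most $N$. By \eqref{eqn:median},
\begin{align*}
\sum_a\mu_a\norm{\bz-\be_a}\ge2Nk+\sum_a\mu_a\sigma_k(\be_a).
\end{align*}
Moreover,
\begin{align*}
\sum_a\mu_as_a=\frac{(N-1)k}{q}+\frac{2b}{\gamma}=\frac{Nk}{q}(1-\kappa),\qquad
\kappa=(1-\gamma)(x-2x^2),\quad x=\frac{1}{N(1-\gamma)}.
\end{align*}
Since $1/5\le x\le1/4$, we have $\kappa\ge3(1-\gamma)/25$. So some $a$ satisfies
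\begin{align*}
\frac{\norm{\bz-\be_a}}{\sigma_k(\be_a)}\ge1+\frac{2q}{(1+\xi)(1-\kappa)}\ge1+\frac{2q+6\gamma/25}{1+\xi}.
\end{align*}
The right side exceeds $C+\gamma/5$ when $\xi$ is small.

\emph{(c)} Take $4N-3$ disjoint copies of $\bu$, each of norm $r=\delta/(2N-2)$. Call the first $N$ of them $\bu_1,\ldots,\bu_N$. Let $\bw$ be the sum of the next $N-1$, and let $\bg$ be the sum of the last $2N-2$. Put
\begin{align*}
\by=\bu_1+\cdots+\bu_N+\bw,\qquad\cV=\operatorname{span}\{\by-\bu_1,\ldots,\by-\bu_N,\bg\}.
\end{align*}
Every element of $\cV$ has the form $\sum_ac_a\bu_a+c\bw+c'\bg$ with $\sum_ac_a=(N-1)c$. This relation gives \eqref{eqn:polygon} for the coefficients $c_a$ and $c$. It holds for $c'$ because $c'$ occurs at least twice. Since $\norm{\by-\bu_a}=\norm{\bg}=\delta$, the vectors $\bu_a$ and $\by\pm\bg$ are feasible.

Let $\cU$ be the support of $\by$, which is disjoint from that of $\bg$. The hypothesis on $\bz$ gives
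\begin{align*}
4\delta\ge\norm{\bz-\by-\bg}+\norm{\bz-\by+\bg}\ge2\norm{(\bz-\by)_\cU}+2\delta.
\end{align*}
Hence $\norm{\bz}\ge\norm{\by}-\delta=r$. For some $a$, the support of $\bu_a$ carries at most a fraction $1/N$ of $\norm{\bz}$. For that $a$,
\begin{align*}
\norm{\bz-\bu_a}\ge r+\left(1-\frac2N\right)\norm{\bz}\ge2\left(1-\frac1N\right)r=2\left(1-\frac1N\right)C\sigma_k(\bu_a).
\end{align*}

\emph{(d)} Put $\ell=k/(2q)$, take disjoint index sets $\cP$ and $\cQ$ of sizes $2k+\ell$ and $\ell$, and let $\by=\bff=\one_\cP$. For each $\cT\subset\cP$ of size $k$ and each sign, consider $\be=2\cdot\one_\cT\pm\one_\cQ$ and $\cV=\operatorname{span}\{\be-\bff\}$. The vector $\be-\bff$ has $2k+2\ell=k/\theta$ nonzero entries, all of magnitude $1$, so \eqref{eqn:nsp} holds. A common rescaling again makes $\be$ feasible. The vector $\bff$ solves \eqref{eqn:l1}, because for all real $c$
\begin{align*}
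\norm{\bff+c(\be-\bff)}\ge k(1+c)+(k+\ell)(1-c)+\ell c=\norm{\bff}.
\end{align*}
Give all choices of $\cT$ and of the sign equal weight. Then \eqref{eqn:median} applies, so for some choice $\norm{\bz-\be}\ge2k+\ell=(2C-1)\ell$, while $\sigma_k(\be)=\ell$.
\end{proof}

\section{Numerical Example: Redundant sensing of a scalar state}\label{s:example}

The following example can be checked by hand, and it attains the slope of each upper bound above.

\subsection{Setup}
Ten sensors measure a scalar $x$, and $k=4$ of them may be attacked. Then $\cV$ consists of the constant vectors, so $\gamma=2/3$, $C=5$ and $\Lambda=5.8$. The prior set is the ball of radius $\delta=30$, which means $\abs{x}\le3$. The first five sensors read $-1$ and the last five read $1$. The corruption $\be(x)$ corresponding to the state $x$ has
\begin{align*}
\sigma_4(\be(x))=\begin{cases}6-4\abs{x},&\abs{x}\le1,\\6\abs{x}-4,&1\le\abs{x}\le3.\end{cases}
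\end{align*}
Let the true state be $x=-1$. The true corruption $\be$ then equals $2$ on the last five channels and $0$ on the others, and $\sigma_4(\be)=2$.

\subsection{Results}
The vector $\bff=\be(1)$ equals $-2$ on the first five channels. It is a minimizer of both the $\ell_1$ norm and $\sigma_4$ over $\cF$, and its error is $20=2C\sigma_4(\be)$. Starting from this $\bff$, Theorem~\ref{thm:convex} uses the threshold $0.4$ and has error $18$. Theorem~\ref{thm:main} keeps four entries, uses the threshold $1.6$, and has error $11.6$. Neither estimate triggers the guard. With $\eta=2$, the set $\cG$ is $\{\be(-1),\be(1)\}$. The two leading sets are disjoint, so Theorem~\ref{thm:exact} returns the zero vector, whose error is $10$.

Table~\ref{tab:constants} compares the constants for other values of $\gamma$.

\begin{table}[h]
\centering
\caption{Noise amplification constants, to two decimals}\label{tab:constants}
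\begin{tabular}{lccccc}
\toprule
$\gamma$&$0.1$&$1/3$&$1/2$&$2/3$&$0.9$\\
\midrule
Earlier bound $2C$ \cite{anubi,foucart,cohen}&2.44&4.00&6.00&10.00&38.00\\
One convex program (Theorem~\ref{thm:convex})&2.00&3.00&5.00&9.00&37.00\\
Unknown noise level (Theorem~\ref{thm:main})&1.48&2.50&3.67&5.80&19.95\\
Unknown noise level, lower bound (Theorem~\ref{thm:lower}(b))&1.24&2.07&3.10&5.13&19.18\\
Known noise level, exact value (Theorem~\ref{thm:exact})&--&--&--&5.00&19.00\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}\label{s:conclusion}

The factor $2$ in the error bound of \cite{anubi} cannot be avoided by decoders that return a feasible vector, but it is not a limit of the estimation problem itself. With shrinkage, the best constant under the subspace property is $(1+\gamma)/(1-\gamma)+\Theta(\gamma)$. When the noise level is known and $\gamma\ge2/3$, the optimal worst-case error is exactly half of the earlier bound.

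The following questions are not settled here:
\begin{itemize}
\item whether a polynomial-time decoder can achieve a constant $(1+o(1))C$ as $\gamma\to1$;
\item for which $\gamma<2/3$ the bound \eqref{eqn:exact} remains achievable;
\item the exact size of the additive term when the noise level is unknown.
\end{itemize}

\end{document}
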